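# Minimax regret and NP-hardness of competing with state feedback in unknown time-varying systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online control of a linear system whose matrices change arbitrarily and are never revealed. The benchmark is the best fixed linear state feedback. Minasyan, Gradu, Simchowitz and Hazan obtained sublinear regret by exhaustive search, at a rate that deteriorates rapidly with the dimension $d$. They left open whether polynomial regret or an efficient algorithm is possible. We answer both questions negatively, the first unconditionally and the second unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For quadratic costs we determine the minimax regret: it is $T^{2/3}$ up to logarithms in each fixed dimension $d\ge5$, and $T^{1-\Theta(1/\log d)}$ for horizons up to $2^{\sqrt d}$. For general convex costs we show that regret $T^{1-O(1/d)}$ is unavoidable.

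## 1 Introduction

We study the control of a linear time-varying system whose matrices, disturbances and costs are chosen by an adversary. The controller observes the state and the past costs, but never the system. Its cost is compared with that of the best feedback $u_t=Kx_t$ in hindsight. For time-invariant systems, one competes with this benchmark through a convex relaxation, in which the control is a linear function of past disturbances. For unknown time-varying systems this fails: regret against the relaxed class can be linear in the horizon $T$ (Minasyan et al., 2021).

The same authors showed that sublinear regret against state feedback itself remains possible when every competing gain is stabilizing. They run a bandit algorithm on a grid of gains. If $K$ has $D$ entries, the resulting regret is
$$e^{O(D)}\,T^{1-\frac{1}{2(D+3)}} .$$
They also proved that computing the best gain offline is NP-hard. They point out that this does not imply hardness of the online problem, since a controller need not use a linear gain. Two questions remain.

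1. Can some controller, however slow, achieve *polynomial regret*, meaning $\mathrm{poly}(D)\,T^{1-a}$ for a constant $a>0$?
2. Can an efficient controller compete with state feedback, for example through a different relaxation?

Our upper bound treats the closed loop as a linear parameter-varying (LPV) system scheduled by $K$. Its Volterra expansion writes a quadratic cost as an inner product between a vector depending on the system and a vector depending on the gain. Stability limits the length of the expansion. Our lower bounds hide the state behind fresh random rotations. A suitable linear gain works whatever the rotations are, whereas the controller sees them only in the directions it excites.

The main result, Theorem 4.1, determines the minimax regret for quadratic costs. In fixed dimension it lowers the exponent above to $2/3$, which is optimal. In high dimension it shows that $d^{\Theta(\log(1/\varepsilon))}$ rounds are necessary and sufficient for average regret $\varepsilon$. This rules out polynomial regret, although polynomially many rounds suffice for each fixed $\varepsilon$. Theorem 5.1 answers the second question: reaching a certain constant average regret is NP-hard, for controllers of any form. Finally, Theorem 5.2 shows that general convex costs force an exponent that tends to one as the dimension grows, even asymptotically in $T$.

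## 2 Related results

Regret against linear feedback under adversarial disturbances was studied by Agarwal et al. (2019) for known time-invariant systems, and by Hazan et al. (2020) for unknown ones. Gradu et al. (2023) treat revealed time-varying dynamics with a disturbance-based benchmark. Lin et al. (2023) use derivatives of the dynamics and obtain local regret for nonconvex policy classes. The efficient algorithms of Minasyan et al. (2021) and Han et al. (2022) for unknown dynamics require limited variation of the system. In contrast, we allow arbitrary variation and compare with the globally best gain. To our knowledge, the bound quoted in the introduction was the best available in this setting, also for quadratic costs.

Several ingredients of our proofs come from earlier work. Rácz et al. (2023) use Volterra series to write the output of a stable LPV system as an inner product that separates the system from its input and scheduling signal, and derive horizon-independent generalization bounds. Lemma 4.3 is a finite, discrete-time form of that factorization. Exploration at random times within phases is due to Awerbuch and Kleinberg (2004), and our estimator is the usual one for linear bandits (Dani et al., 2007; Lattimore and Szepesvári, 2020). The $T^{2/3}$ lower bound uses the multi-scale random walk of Dekel et al. (2014). Their player has two actions, whereas our controller has a continuum of actions and convex costs, so the two-action structure must be enforced through the dynamics. Averaging over a hidden rotation is familiar from quantum information as twirling. The matrices in our reduction encode a product as a determinant, as in Valiant (1979).

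## 3 Problem statement

The system is
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad x_1=0, \tag{1}$$
with $x_t\in\mathbb R^{d_x}$ and $u_t\in\mathbb R^{d_u}$. Put $D=d_xd_u$. We write $\|\cdot\|$ for the Euclidean and operator norms. A matrix stored in a state or control is measured in the Frobenius norm $\|\cdot\|_F$.

An *instance* is a sequence $(A_t,B_t,w_t,f_t)_{t\le T}$, fixed in advance. In round $t$ the controller sees $x_t$, chooses any $u_t$, pays $f_t(x_t,u_t)$, and is then shown the function $f_t$. It may use randomness and its entire history. It is never shown $A_t$, $B_t$ or $w_t$.

Let $\mathcal K\subset\mathbb R^{d_u\times d_x}$ be a known compact set of gains. Let $x_t^K$ be the state when $u_s=Kx_s$ in every round, and let $\ell_t(K)=f_t(x_t^K,Kx_t^K)$. The regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^Tf_t(x_t,u_t)-\min_{K\in\mathcal K}\sum_{t=1}^T\ell_t(K).$$
The controller knows $T$ and the constants in the following assumptions. Write $\Phi^K_{t,s}=(A_{t-1}+B_{t-1}K)\cdots(A_s+B_sK)$, with $\Phi^K_{s,s}=I$.

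**Assumption 3.1 (Stability).** There are $\kappa\ge1$ and $\rho\in(0,1)$ such that $\|B_t\|,\|w_t\|,\|K\|\le\kappa$ and $\|\Phi^K_{t,s}\|\le\kappa\rho^{t-s}$ for all $K\in\mathcal K$ and $s\le t$.

**Assumption 3.2 (Costs).** Each $f_t$ is convex and nonnegative, $f_t(0)\le G$, and
$$|f_t(z)-f_t(z')|\le G\,(1+\|z\|+\|z'\|)\,\|z-z'\|.$$

A cost is *quadratic* if it is a polynomial of degree at most two. All our lower bounds hold in the following very stable case.

**Definition 3.3.** A *standard instance of dimension $d$* has $d_x=d_u=d$, $A_t=0$, $\|B_t\|\le\frac12$, $\|w_t\|\le1$, $G=2$ and $\mathcal K=\{K:\|K\|\le1\}$. The minimax regret over these instances is $R^{\rm conv}(T,d)$. Its restriction to quadratic costs is $R^{\rm quad}(T,d)$.

Standard instances satisfy Assumption 3.1 with $\kappa=1$ and $\rho=\frac12$. Throughout, $c$ denotes a positive absolute constant, and $C$ denotes a quantity bounded by a polynomial in $\kappa$, $G$ and $1/(1-\rho)$. Both may change between occurrences.

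*Remark 3.4.* For a lower bound it suffices to give a random instance and bound the expected regret of every deterministic controller. Unused coordinates and rounds with zero cost can always be appended. In our constructions, any $B_t$, $w_t$ or $f_t$ that is not specified is zero.

The next lemma collects what we need from stability.

**Lemma 3.5.** *Let Assumptions 3.1 and 3.2 hold, and put $\Gamma=\kappa^2/(1-\rho)$.*

*(a) On $\mathcal K$, each $\ell_t$ takes values in $[0,C]$ and is $C$-Lipschitz.*

*(b) If $\|x_s\|\le2\Gamma$ and $K\in\mathcal K$ is applied in rounds $s,\dots,t$, then $|f_t(x_t,u_t)-\ell_t(K)|\le C\rho^{t-s}$.*

*(c) Suppose that $\kappa\rho^h\le\frac12$ and that the controller applies gains from $\mathcal K$, each for a segment of at least $h$ rounds. Then $\|x_s\|\le2\Gamma$ at the start of every segment.*

Appendix A contains the proof.

## 4 Minimax regret for quadratic costs

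We use two standard results, both found in Lattimore and Szepesvári (2020).

**Kiefer–Wolfowitz theorem.** Every finite set $\mathcal V\subset\mathbb R^N$ carries a probability distribution whose second moment matrix $\Lambda$ has range $\operatorname{span}\mathcal V$ and satisfies $v^\top\Lambda^+v\le N$ for all $v\in\mathcal V$.

**Exponential weights.** Let $F_1,\dots,F_J$ be functions on a finite set $\mathcal K_0$ with $\eta|F_j|\le1$, and let $p_j\propto\exp(-\eta\sum_{i<j}F_i)$. Then for every $K\in\mathcal K_0$,
$$\sum_j\big(\langle p_j,F_j\rangle-F_j(K)\big)\le\frac{\log|\mathcal K_0|}{\eta}+\eta\sum_j\langle p_j,F_j^2\rangle. \tag{2}$$

Our main theorem is the following.

**Theorem 4.1.** *(a) For every fixed $d\ge5$ there is a constant $C_d$ such that, for all sufficiently large $T$,*
$$c\,\frac{T^{2/3}}{\log T}\le R^{\rm quad}(T,d)\le C_d\,T^{2/3}(\log T)^{(d^2+2)/3}.$$
*(b) For all sufficiently large $d$ and $10\le T\le2^{\sqrt d}$,*
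$$c\,T^{1-13/\log_2d}\le R^{\rm quad}(T,d)\le C\,T^{1-1/(30\log_2d)}.$$
*The upper bound in (b) holds for all $d\ge2$ and $T\ge1$, with an absolute constant $C$.*

At $T=d^k$, part (b) places the average regret between $c\,2^{-13k}$ and $C\,2^{-k/30}$. A bound $d^{\,b}T^{1-a}$ would make this average tend to zero as $d\to\infty$ whenever $k>b/a$. Hence no controller has polynomial regret.

The upper bounds are special cases of a result for arbitrary sets of stabilizing gains.

**Theorem 4.2.** *Let Assumptions 3.1 and 3.2 hold with quadratic costs. Let $h$ be an integer with $\kappa\rho^h\le\frac12$, and put $N=\binom{D+2h+2}{D}$. There is a controller with*
$$\mathrm{Reg}_T\le C\Big[\big(hND\log(3\kappa T)\big)^{1/3}\,T^{2/3}+\rho^hT\Big].$$
*It uses only the states and the values of the costs that it pays.*

Neither term depends on how quickly the system changes. The parameter $h$ trades the number of features against the memory that is ignored.

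### Proof of Theorem 4.2

We first separate the system from the gain. Let $F_{s,x}(K)$ be the cost in round $s+h$ when $x_s=x$ and $K$ is applied in rounds $s,\dots,s+h$. Let $\varphi(K)\in\mathbb R^N$ list the monomials of degree at most $2h+2$ in the entries of $K$.

**Lemma 4.3.** *There is a vector $\omega_{s,x}\in\mathbb R^N$, independent of $K$, such that $F_{s,x}(K)=\langle\omega_{s,x},\varphi(K)\rangle$. If $\|x\|\le2\Gamma$, then $|F_{s,x}(K)-\ell_{s+h}(K)|\le C\rho^h$ for all $K\in\mathcal K$.*

*Proof.* While $K$ is applied,
$$x_t=\Phi^K_{t,s}x_s+\sum_{i=s}^{t-1}\Phi^K_{t,i+1}w_i. \tag{3}$$
Each factor $A_i+B_iK$ is affine in $K$. Expanding the products gives a finite Volterra series, in which $x_{s+h}$ has degree at most $h$ and $Kx_{s+h}$ has degree at most $h+1$. A quadratic function of these vectors has degree at most $2h+2$. The second claim is Lemma 3.5(b). ∎

It matters that this representation is exact. An approximation error of $\rho^h$ in a linear model could be amplified by $\sqrt N$ during estimation. We therefore collect observations only from short probes whose initial state is independent of the probed gain.

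*Proof of Theorem 4.2.* Put $H=D\log(3\kappa T)$ and $Z=NH$. If $T<hZ$, any fixed gain has regret at most $CT$, which proves the claim. Assume $T\ge hZ$.

Let $\mathcal K_0\subset\mathcal K$ be a $1/T$-net with $\log|\mathcal K_0|\le H$. By Lemma 3.5(a), restricting the benchmark to $\mathcal K_0$ changes it by at most $C$. Let $\mu$ be a Kiefer–Wolfowitz distribution on $\mathcal K_0$ for the features $\varphi$, with second moment matrix $\Lambda$.

Use $J=\lfloor T/L\rfloor$ epochs of length $L=4h\lceil(T/(hZ))^{1/3}\rceil$, and play any fixed gain in the remaining rounds. In epoch $j$, with rounds numbered $1,\dots,L$, proceed as follows.

1. Independently draw $K_j\sim p_j\propto\exp(-\eta\sum_{i<j}\widehat F_i)$, a probe $K'_j\sim\mu$, and a time $s$ uniform on $\{h+1,\dots,L-2h\}$.
2. Apply $K'_j$ in rounds $s,\dots,s+h$, and $K_j$ in all other rounds.
3. With $y_j$ the cost paid in round $s+h$, set $\widehat F_j(K)=y_j\,\varphi(K)^\top\Lambda^+\varphi(K'_j)$.

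All three segments of an epoch have length at least $h$, so Lemma 3.5(c) applies. In particular $0\le y_j\le C_0$ for a known constant $C_0\le C$.

Condition on the earlier epochs, on $K_j$ and on $s$. This fixes $x_s$, and $y_j=\langle\omega_{s,x_s},\varphi(K'_j)\rangle$. For every $K\in\mathcal K_0$ we obtain
$$\mathbb E\,\widehat F_j(K)=F_{s,x_s}(K),\qquad \mathbb E\,\widehat F_j(K)^2\le C_0^2N,\qquad|\widehat F_j(K)|\le C_0N.$$
Let $\bar\ell_j(K)$ be the average of $\ell_{s+h}(K)$ over the possible probe times of epoch $j$. By Lemma 4.3, the expectation of $\widehat F_j(K)$ given the earlier epochs is within $C\rho^h$ of $\bar\ell_j(K)$. Take $\eta=C_0^{-1}\min\{1/N,\sqrt{H/(JN)}\}$. Then (2) gives
$$\mathbb E\sum_{j\le J}\big(\bar\ell_j(K_j)-\bar\ell_j(K)\big)\le C\big(\sqrt{JZ}+Z+J\rho^h\big).$$

By Lemma 3.5, the cost paid in epoch $j$ is within $Ch$ of the sum of $\ell_t(K_j)$ over that epoch. For every $K$, the sum of $\ell_t(K)$ over the epoch is within $Ch$ of $L\bar\ell_j(K)$. Therefore
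$$\mathrm{Reg}_T\le C\big(\sqrt{TLZ}+LZ+Th/L+\rho^hT\big).$$
Since $T\ge hZ$, each of the first three terms is $O((hZ)^{1/3}T^{2/3})$. ∎

### Proof of Theorem 4.1

The lower bounds rest on two elementary lemmas. The first says that nonlinear processing does not help to predict through a hidden rotation.

**Lemma 4.4.** *Let $M$ and $Y$ be fixed matrices with $p$ columns, and let $\Pi$ be the orthogonal projector onto $\ker M$. Let $O$ be Haar distributed on the orthogonal group $\mathrm O(p)$. Let $V$ be a function of $MO$ and of randomness independent of $O$. Then*
$$\mathbb E\|V-YO\|_F^2\ge\|Y\Pi\|_F^2,\qquad \mathbb P\big(\|V-YO\|_F\ge\|Y\Pi\|_F\big)\ge\tfrac12.$$
*For $M=(b,\alpha)$ with $b>0$ and $Y=(0,1)$, we have $\|Y\Pi\|_F^2=b^2/(b^2+\alpha^2)$. In this case the linear rule $V=\alpha(b^2+\alpha^2)^{-1}MO$ attains this squared error for every $O$.*

*Proof.* The reflection $R=I-2\Pi$ satisfies $MR=M$, so $(RO,V)$ has the same law as $(O,V)$. Moreover,
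$$\|V-YO\|_F+\|V-YRO\|_F\ge\|Y(I-R)O\|_F=2\|Y\Pi\|_F.$$
The two terms on the left have the same law, and both inequalities follow. The special case is a direct computation, with $\ker M$ spanned by $(-\alpha,b)$. ∎

**Lemma 4.5.** *Suppose that a true and a reference experiment draw a secret from the same prior and then generate observations sequentially. Suppose that their conditional laws, given the secret and the past, differ only at $n$ designated steps, where they are $\mathsf P_j$ and $\mathsf Q_j$ respectively. Then the total variation distance between the experiments is at most*
$$\tfrac12\sum_{j\le n}\big(\mathbb E\,\chi^2(\mathsf P_j\|\mathsf Q_j)\big)^{1/2},$$
*where the expectation is taken in the reference experiment.*

*Proof.* Couple the experiments optimally, one step at a time. The first disagreement occurs at designated step $j$ with probability at most $\mathbb E\,\mathrm{TV}(\mathsf P_j,\mathsf Q_j)$. Now use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and Jensen's inequality. ∎

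These tools give the next two lemmas, proved in Appendices B and C.

**Lemma 4.6.** *If $m,h\ge3$ are integers, $d\ge m(h+1)$ and $T\le m^{(h-3)/2}$, then*
$$R^{\rm quad}(T,d)\ge4^{-h-1}\lfloor T/(h+2)\rfloor.$$

**Lemma 4.7.** *For $d\ge5$ and sufficiently large $T$, $R^{\rm quad}(T,d)\ge c\,T^{2/3}/\log T$.*

We now combine the bounds.

*Proof of Theorem 4.1.* (a) The lower bound is Lemma 4.7. For the upper bound, apply Theorem 4.2 with $h=\lceil\log_2(2T)\rceil$ and $N\le(2h+3)^{D}$.

(b) For the upper bound take $h=\lfloor\log T/(30\log d)\rfloor$. If $h=0$, the trivial bound $CT$ suffices. Otherwise $N\le(D+1)^{2h+2}\le d^{6h+6}$, so $hND\le d^{15h}\le\sqrt T$. Theorem 4.2 bounds the regret by
$$C\big[T^{5/6}\log^{1/3}(3T)+2\,T^{1-1/(30\log_2d)}\big].$$
The first term is at most an absolute constant times the second.

For the lower bound take $m=\lfloor\sqrt d\rfloor$ and $h=3+\lceil2\log T/\log m\rceil$. For large $d$ and $10\le T\le2^{\sqrt d}$ we have $h+1\le\sqrt d$, $h+2\le T$ and $T\le m^{(h-3)/2}$. Since $h+2\le2^h$, Lemma 4.6 gives
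$$R^{\rm quad}(T,d)\ge c\,8^{-h}T\ge c\,T^{1-6/\log_2m}\ge c\,T^{1-13/\log_2d}.\qquad∎$$

## 5 Computational hardness and general convex costs

The controller of Theorem 4.2 keeps weights on an exponentially large net. We next show that it has no efficient substitute.

An *efficient controller* is a randomized Turing machine with running time polynomial in $d$ and $T$. It outputs rational controls. It reads the state coordinates and the coefficients of the costs through their binary expansions, at unit cost per digit.

**Theorem 5.1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Suppose that, for some polynomial $T(d)\ge3$, an efficient controller has regret at most $\varepsilon_0T(d)$ at horizon $T(d)$ on all standard instances of dimension $d$ with quadratic costs. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Appendix D contains the proof. By Theorem 4.1(b), the same guarantee is achievable at a polynomial horizon with unlimited computation, so the obstacle is computational. The reduction maps a satisfiable formula to a system on which some linear gain has zero cost. It maps a formula that is far from satisfiable to a system on which every controller pays a constant per round in expectation. This is why it also excludes all relaxations.

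We finally ask whether the restriction to quadratic costs in Theorem 4.2 can be dropped.

**Theorem 5.2.** *For $d\ge45$ and $T\ge3$,*
$$R^{\rm conv}(T,d)\ge c\,d^{-3}\,T^{1-30/d}.$$
*This holds even for costs with $2$-Lipschitz gradients.*

Appendix E contains the proof. After $2^d$ rounds, the average regret is still at least $c/d^3$. The nonparametric form of the bound of Minasyan et al. (2021) is therefore necessary for general convex costs, even though each cost function is revealed in full.

## 6 Discussion

Against state feedback in unknown time-varying systems, polynomial regret is impossible, and reaching a small constant average regret is NP-hard. Both statements hold when every competing gain contracts the state by a factor of two in each round. For quadratic costs, the Volterra expansion gives the optimal exponent $2/3$ in fixed dimension, and the optimal order $1/\log d$ of the saving in the exponent in high dimension.

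Two quantitative questions remain. For general convex costs, the saving in the exponent lies between orders $1/d^2$ and $1/d$. Also, our hard costs are not strongly convex, and we do not know whether strong convexity changes the rates.

## A Proof of Lemma 3.5

The sum in (3) has norm at most $\Gamma$, so $\|x_t^K\|\le\Gamma$. The difference $e_t=x_t^K-x_t^{K'}$ satisfies
$$e_{t+1}=(A_t+B_tK)e_t+B_t(K-K')x_t^{K'},$$
so $\|e_t\|\le\Gamma^2\|K-K'\|$. Assumption 3.2 now gives (a).

In (b), $x_t-x_t^K=\Phi^K_{t,s}(x_s-x_s^K)$ has norm at most $3\kappa\Gamma\rho^{t-s}$, and we apply Assumption 3.2 again.

For (c), suppose that a segment starts at a state of norm at most $2\Gamma$. By (3), the next segment starts at a state of norm at most $2\kappa\rho^h\Gamma+\Gamma\le2\Gamma$. Since $x_1=0$, the claim follows by induction. ∎

## B Proof of Lemma 4.6

**Spherical harmonics.** Let $\nu_k$ be the dimension of the space of spherical harmonics of degree $k$ on $S^{m-1}$. Let $g_k$ be the corresponding Gegenbauer polynomial, normalized by $g_k(1)=1$. We use the following standard facts, with respect to the uniform probability measure (Atkinson and Han, 2012, Chapter 2). Here $p$ is any unit vector.

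1. The function $z\mapsto g_k(\langle z,p\rangle)$ is a harmonic of degree $k$ with mean square $1/\nu_k$.
2. The average of a harmonic $Y$ of degree $k$ over $\{z:\langle z,p\rangle=a\}$ is $g_k(a)Y(p)$.
3. An orthonormal basis $(Y_{k,i})_i$ of degree $k$ satisfies $\sum_iY_{k,i}(p)^2=\nu_k$.
4. For $m\ge3$ and $k\ge1$, $\nu_k\ge\max\{m,2k+1\}$.

**The instance.** Split states and controls into $h+1$ blocks of dimension $m$, and fix a unit vector $e\in\mathbb R^m$. The secret consists of independent Haar matrices $U_1,\dots,U_h\in\mathrm O(m)$. There are $n=\lfloor T/(h+2)\rfloor$ episodes. Each draws fresh independent Haar matrices $O_1,\dots,O_h$, and defines $z_1=e$ and $z_{s+1}=O_sU_sz_s$.

- In round $0$, the disturbance places $e$ in block $1$.
- In round $s\in\{1,\dots,h\}$, the next state is $\frac12O_su^{(s)}$, placed in block $s+1$. Here $u^{(s)}$ is block $s$ of the current control.
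- In round $h+1$, the cost is $\|u^{(h+1)}-2^{-h}z_{h+1}\|^2$.

This is a standard instance. Under $K=\operatorname{diag}(U_1,\dots,U_h,I)$, the state in round $s\ge1$ is $2^{1-s}z_s$ in block $s$. This gain therefore has zero cost.

**The conditional law of the target.** Let $v_s$ be the unit vector in the direction of $u^{(s)}$ in round $s$, with $v_s=e$ if that block is zero. Put $p_1=e$ and $p_{s+1}=O_sv_s$. Everything the controller observes in an episode is determined by its controls and by $p_2,\dots,p_{h+1},z_{h+1}$. We take these vectors as the observations.

Put $a_s=\langle U_sp_s,v_s\rangle$. We claim that, given the secret and the observations up to $p_s$, every harmonic $Y$ of degree $k$ satisfies
$$\mathbb E\,Y(z_s)=Y(p_s)\prod_{i<s}g_k(a_i). \tag{4}$$
This is clear for $s=1$. For the induction step, note that $p_{s+1}$ is uniform and independent of the secret, of the earlier observations and of $z_s$. Observing it does not change the conditional law of $z_s$. Given also $z_s$, the vector $z_{s+1}$ is uniform on
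$$\{z:\langle z,p_{s+1}\rangle=\langle U_sz_s,v_s\rangle\}.$$
By fact 2, the conditional mean of $Y(z_{s+1})$ is $g_k(\langle U_sz_s,v_s\rangle)Y(p_{s+1})$. By fact 1 this is a harmonic of degree $k$ in $z_s$. Applying (4) to it completes the induction.

By (4), fact 3 and Parseval's identity, the $\chi^2$-divergence of the conditional law of $z_{h+1}$ from the uniform law is
$$\sum_{k\ge1}\nu_k\prod_{s\le h}g_k(a_s)^2.$$

**Comparison with uninformative targets.** In the reference experiment, replace every $z_{h+1}$ by an independent uniform vector. The observations are then independent of the secret. Given the observations, $a_1,\dots,a_h$ are independent, and each is distributed as a coordinate of a uniform unit vector. By facts 1 and 4, the expected divergence is
$$\sum_{k\ge1}\nu_k^{1-h}\le m^{3-h}\sum_{k\ge1}(2k+1)^{-2}\le\tfrac14m^{3-h}.$$
Since $n\le m^{(h-3)/2}$, Lemma 4.5 bounds the total variation distance by $\frac14$.

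In the reference experiment, each episode ends with $\langle u^{(h+1)},z_{h+1}\rangle\le0$ with probability at least $\frac12$. In the true experiment this probability is at least $\frac14$. On this event the episode costs at least $4^{-h}$. Summing over episodes proves the lemma. ∎

## C Proof of Lemma 4.7

**The noise.** Put $n=T-2$ and
$$\lambda=\lfloor\log_2n\rfloor+1,\qquad\sigma=\frac1{8\lambda},\qquad\varepsilon=\frac1{100\lambda n^{1/3}},\qquad\theta=\frac18.$$
Let $\pi(t)$ be $t$ minus the largest power of two dividing $t$. Following Dekel et al. (2014), set $W_0=0$ and $W_t=W_{\pi(t)}+\xi_t$, with independent $\xi_t\sim\mathcal N(0,\sigma^2)$. Let $\overline W_t$ be $W_t$ clipped to $[-\frac12,\frac12]$. Each $W_t$ is a sum of at most $\lambda$ increments, so clipping ever occurs with probability at most $2ne^{-8\lambda}\le0.01$.

The intervals $(\pi(t),t]$ of a given length are disjoint, and at most $\lambda$ lengths occur. Hence each integer lies in at most $\lambda$ of these intervals and is the left endpoint of at most $\lambda$ of them.

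**The instance.** Draw a uniform secret sign $\beta$ and independent Haar matrices $O_t\in\mathrm O(2)$. One preliminary round sets the state to $(\frac12,0,0,0,0)$. Number the remaining rounds $1,\dots,n+1$, and write the control as $(\alpha_t/2,V_t)\in\mathbb R\times\mathbb R^2$. For $1\le t\le n$, let
$$y_t=1+\overline W_t-\beta\varepsilon\alpha_t,\qquad x_{t+1}=\big(\tfrac12,\ \theta\alpha_t,\ \theta y_t,\ \theta(1,\alpha_t)O_t\big).$$
The cost in round $t+1$ is
$$\theta^2\big[(\alpha_{t+1}-\alpha_t)^2+\alpha_t^2/4+y_t^2\big]+\|V_{t+1}-\theta(0,1)O_t\|^2.$$
This is a convex quadratic function of $(x_{t+1},u_{t+1})$ whose coefficients depend only on $O_t$. We have $\|B_t\|\le2\theta\sqrt{2+\varepsilon^2}\le\frac12$ and $\|w_t\|\le1$, and the instance is standard.

**The regret.** Compare with the gain that plays $\alpha_t=\beta$ and takes $V_t$ to be $\beta/2$ times the last block of the state. It has norm one. By Lemma 4.4, its cost in round $t+1$ is $\theta^2[\frac34+(y_t^*)^2]$, where $y_t^*=1+\overline W_t-\varepsilon\in[\frac14,\frac32]$. For any controller, the same lemma bounds the conditional expectation of the last cost term from below by $\theta^2/(1+\alpha_t^2)$.

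Let $b_t\in\{-1,1\}$ be nearest to $\alpha_t$, and put $\delta_t=|\alpha_t-b_t|$. Then
$$\frac1{1+\alpha_t^2}+\frac{\alpha_t^2}4-\frac34=\frac{(\alpha_t^2-1)^2}{4(1+\alpha_t^2)}\ge\frac{\delta_t^2}4$$
and
$$y_t^2-(y_t^*)^2\ge2y_t^*\varepsilon(1-\beta\alpha_t)\ge\varepsilon\mathbf 1\{b_t\ne\beta\}-3\varepsilon\delta_t.$$
Put $S_\tau=\sum_{t\le\tau}\delta_t^2+\sum_{t<\tau}(\alpha_{t+1}-\alpha_t)^2$. Since $3\varepsilon\delta_t\le\delta_t^2/8+18\varepsilon^2$, the expected regret is at least
$$\theta^2\Big(\mathbb E\big[S_n/8+\varepsilon\,\#\{t\le n:b_t\ne\beta\}\big]-18\varepsilon^2n\Big). \tag{5}$$

**The information.** A change $b_i\ne b_{i-1}$ implies $4\le3(\delta_{i-1}^2+\delta_i^2+(\alpha_i-\alpha_{i-1})^2)$. Thus there are at most $\frac32S_\tau$ changes up to time $\tau$. For $\pi(t)\ge1$,
$$(\alpha_t-\alpha_{\pi(t)})^2\le3\delta_t^2+3\delta_{\pi(t)}^2+12\cdot\mathbf 1\{b_t\ne b_{\pi(t)}\}.$$
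Set $\alpha_0=0$. For the at most $\lambda$ indices with $\pi(t)=0$, use $\alpha_t^2\le2\delta_t^2+2$. The counting properties of the intervals now give
$$\sum_{t\le\tau}(\alpha_t-\alpha_{\pi(t)})^2\le24\lambda(1+S_\tau). \tag{6}$$

Consider the experiment without clipping, stopped as soon as $S_t>\varepsilon n$ and before $y_t$ is revealed. With $y_0=1$,
$$y_t=y_{\pi(t)}-\beta\varepsilon(\alpha_t-\alpha_{\pi(t)})+\xi_t.$$
The other observations have the same conditional law under both signs. By the chain rule and (6), the Kullback–Leibler divergence between the two signs is at most
$$\frac{2\varepsilon^2}{\sigma^2}\,24\lambda(1+\varepsilon n)\le6144\,\varepsilon^3\lambda^3n<0.01,$$
provided $n$ is large enough that $\varepsilon n\ge1$. By Pinsker's inequality, the total variation distance is below $0.1$.

Consider the event that $S_n\le\varepsilon n$ and that a strict majority of the $b_t$ equal $\beta$. It has probability at most $0.55$ without clipping, and at most $0.56$ with clipping. Outside this event, the bracket in (5) is at least $\varepsilon n/8$. The regret is therefore at least $c\,\varepsilon n$ for large $n$. ∎

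## D Proof of Theorem 5.1

Håstad (2001) proved that, for formulas with exactly three literals per clause, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a tenth of the clauses. Take such a formula with $m$ clauses and $n$ variables, where variable $i$ occurs $n_i\ge1$ times.

**Encoding the clauses.** For $\alpha\in\mathbb R^n$, assign the number $1-\alpha_i$ to a positive literal of variable $i$, and $\alpha_i$ to a negative one. For a clause whose literals have numbers $a_1,a_2,a_3$, form the matrix
$$\begin{pmatrix}1&-a_1&0&0\\0&1&-a_2&0\\0&0&1&-a_3\end{pmatrix}.$$
Let $M(\alpha)\in\mathbb R^{3m\times4m}$ be block diagonal with these blocks. Let $Y\in\mathbb R^{m\times4m}$ be block diagonal with blocks $(1,0,0,0)$.

**The instance.** States lie in $\mathbb R\times\mathbb R^{3m\times4m}$ and controls in $\mathbb R^n\times\mathbb R^{m\times4m}$, so $d=12m^2+1$ suffices. Put $\theta=1/(2\sqrt{3m})$. There are $\lfloor T(d)/3\rfloor$ episodes, each with a fresh Haar matrix $O\in\mathrm O(4m)$.

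- In round $0$, the disturbance sets the state to $(1,0)$.
- In round $1$, write the first block of the control as $u_i=\alpha_i\sqrt{n_i/(3m)}$. The next state is $(0,\theta M(\alpha)O)$.
- In round $2$, with $V$ the second block of the control, the cost is $\|V-\frac\theta2YO\|_F^2$.

The map $M$ is affine, with $\|M(\alpha)-M(0)\|_F^2=3m\sum_iu_i^2$ and $\|M(0)\|_F^2\le6m$. Thus $\|B_t\|\le\frac12$ and $\|w_t\|\le1$, and the instance is standard.

**Satisfiable formulas.** Let $\alpha\in\{0,1\}^n$ be a satisfying assignment. Multiplying a clause matrix on the left by $(1,a_1,a_1a_2)$ gives $(1,0,0,-a_1a_2a_3)=(1,0,0,0)$. Hence $LM(\alpha)=Y$ for a block diagonal matrix $L$ with $\|L\|\le\sqrt3$. The vector $u$ corresponding to $\alpha$ has norm at most one. The gain $(s,X)\mapsto(su,LX/2)$ therefore lies in $\mathcal K$ and has zero cost.

**Formulas far from satisfiable.** Let the controller choose any $\alpha\in\mathbb R^n$, and call variable $i$ true if $\alpha_i\ge\frac12$. At least $m/10$ clauses are violated, and in each of them $a_1,a_2,a_3\ge\frac12$. The kernel of such a clause matrix contains
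$$\Big(1,\ \frac1{a_1},\ \frac1{a_1a_2},\ \frac1{a_1a_2a_3}\Big),$$
whose squared norm is at most $85$. With $\Pi$ the projector onto $\ker M(\alpha)$, this gives $\|Y\Pi\|_F^2\ge m/850$. The vector $\alpha$ is chosen independently of the current $O$. By Lemma 4.4, with probability at least $\frac12$ the episode costs at least
$$\gamma=\frac{\theta^2}4\cdot\frac m{850}=\frac1{40800}.$$

**The decision procedure.** Put $\varepsilon_0=\gamma/48$. Simulate the controller, and compute the cost of a uniformly chosen episode to accuracy $\gamma/4$. Reject the formula if the computed value is at least $3\gamma/4$.

A formula far from satisfiable is rejected with probability at least $\frac12$. For a satisfiable formula, the total expected cost equals the regret, so the chosen episode has expected cost at most $6\varepsilon_0$. By Markov's inequality, the rejection probability is at most $12\varepsilon_0/\gamma=\frac14$. Repetition separates the two cases.

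**Precision.** Let $\tau\ge dT(d)$ be a polynomial bound on the running time of the controller. It reads at most $\tau$ digits of any number, and $\|\alpha\|\le2^{O(\tau)}$.

Condition on the earlier episodes and on $\alpha$. Each number shown to the controller is then either a known rational or a coordinate of a uniform point on a sphere in $\mathbb R^{4m}$ of radius at least $\theta$. Such a coordinate has a unimodal density bounded by $\mathrm{poly}(m)$. By a union bound, with probability $1-o(1)$ none of these coordinates lies within $2^{-3\tau}$ of a multiple of $2^{-\tau}$.

On this event, $O(\tau)$ digits of each rotation determine all the digits that are read. They can be generated in polynomial time, with negligible failure probability, by applying Gram–Schmidt to a Gaussian matrix sampled to polynomial precision. The simulation thus changes the rejection probabilities by $o(1)$, and $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

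## E Proof of Theorem 5.2

Put $m=\lfloor(d-1)/3\rfloor\ge14$ and
$$n=\lfloor T/3\rfloor,\qquad r=\tfrac18n^{-2/(m-2)},\qquad\theta=\frac1{3\sqrt m}.$$

**Spherical caps.** On $S^k$, a cap of Euclidean radius $q\le2$ has normalized measure
$$\mathrm{cap}_k(q)=c_k\int_0^qs^{k-1}(1-s^2/4)^{(k-2)/2}\,ds,$$
with a normalizing constant $c_k\le\sqrt k$. For $k\ge2$, the ratio $\mathrm{cap}_k(q)/q^k$ is therefore nonincreasing and at most one. A coordinate of a uniform point on $S^k$ has density $c_k(1-a^2)^{(k-2)/2}$.

**A convex penalty.** The function $a^2/(9+a^2)$ has second derivative $18(9-3a^2)/(9+a^2)^3$. This exceeds $\frac1{10}$ on $[-1,1]$ and is at most $\frac29$ everywhere. Define
$$\psi(a)=\frac{a^2}{9+a^2}-\frac{a^2}{20}\quad\text{for }|a|\le1,$$
and extend $\psi$ to a $C^1$ function with $\psi''=1$ outside this interval. Then $\psi$ is convex and nonnegative, and
$$\frac9{9+a^2}+\psi(a)\ge1-\frac{a^2}{20},\quad\text{with equality for }|a|\le1. \tag{7}$$

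**The instance.** The secret is a uniform vector $\zeta\in S^{m-1}$. Each of the $n$ episodes draws fresh independent Haar matrices $Q\in\mathrm O(m)$ and $O_1,\dots,O_m\in\mathrm O(2)$. It also draws a homogeneous Poisson process on $S^{m-1}$, with intensity chosen so that a cap of radius $r$ contains one point on average. Delete the points at distance less than $r$ from $Q\zeta$, and call the remaining set $\mathcal P$. The convex set
$$\mathcal C=\{x:\langle v,x\rangle\le1-r^2/2\ \text{ for all }v\in\mathcal P\}$$
contains both $0$ and $Q\zeta$.

States lie in $\mathbb R\times\mathbb R^m\times(\mathbb R^2)^m$ and controls in $\mathbb R^m\times(\mathbb R^2)^m$.

- In round $0$, the disturbance sets the state to $(1,0,0)$.
- In round $1$, let $\alpha$ be the first block of the control. The cost is $\theta^2\big[\sum_i\psi(\alpha_i)+\frac1{10}(\|\alpha\|-\frac12)_+^2\big]$. The next state is $\big(0,\ \theta Q\alpha,\ (\theta(3,\alpha_i)O_i)_{i\le m}\big)$.
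- In round $2$, let $x'$ be the middle block of the state and $(V_i)$ the second block of the control. The cost is $\sum_i\|V_i-\theta(0,1)O_i\|^2+\operatorname{dist}(x',\theta\mathcal C)^2$.

Here $\|B_t\|\le\sqrt2\,\theta$ and $\|w_t\|\le1$. The costs are convex, with $2$-Lipschitz gradients of norm at most $\frac23$ at the origin. The instance is standard.

**The regret.** Put $\delta=|\,\|\alpha\|-1|$. Apply Lemma 4.4 to each $O_i$, and then use (7). The expected cost of an episode, divided by $\theta^2$, is at least the expectation of
$$m-\frac{\|\alpha\|^2}{20}+\frac{(\|\alpha\|-\frac12)_+^2}{10}+\operatorname{dist}(Q\alpha,\mathcal C)^2\ \ge\ m-\frac1{40}+\frac{\min\{\delta,\frac12\}^2}{20}+\operatorname{dist}(Q\alpha,\mathcal C)^2.$$
The gain that plays $\alpha=\zeta$ and uses the linear rules of Lemma 4.4 lies in $\mathcal K$. It pays exactly $\theta^2(m-\frac1{40})$ per episode.

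Let $\hat\alpha$ be the direction of $\alpha$, or a fixed unit vector if $\alpha=0$, and put $p=Q\hat\alpha$. Let $E$ be the event that some $v\in\mathcal P$ lies within distance $r(1-1/m)$ of $p$. Put $\gamma=r^2/(2m)$. On $E$, such a point satisfies
$$\langle v,Q\alpha\rangle\ge\langle v,p\rangle-\delta\ge1-r^2/2+\gamma-\delta.$$
Hence either $\delta\ge\gamma/2$ or $\operatorname{dist}(Q\alpha,\mathcal C)\ge\gamma/2$. The expected regret of the episode is therefore at least
$$\theta^2\gamma^2\,\mathbb P(E)/80. \tag{8}$$

**The information.** As the observations of an episode take $p$, then the matrices $O_i$, and then $\mathcal P$. Together with the controls, they determine everything that the controller sees. In the reference experiment no points are deleted, so the observations are independent of $\zeta$. There,
$$\mathbb P(E)\ge1-\exp\big(-(1-1/m)^{m-1}\big)\ge1-e^{-1/e}>0.3.$$

In the true experiment, condition on $\zeta$ and on the observations preceding $\mathcal P$. The vector $z=Q\zeta$ is then uniform on $\{z:\langle z,p\rangle=a\}$, where $a=\langle\zeta,\hat\alpha\rangle$. The likelihood ratio of $\mathcal P$ against the reference law is
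$$e\cdot\mathbb E_z\mathbf 1\{\mathcal P\text{ avoids the cap of radius }r\text{ at }z\}.$$
Its second moment is $\mathbb E\,e^{I(z,z')}$, where $z'$ is a conditionally independent copy of $z$ and $I(z,z')\in[0,1]$ is the intensity mass of the intersection of the two caps. The caps are disjoint unless $\|z-z'\|<2r$. Both points lie on an $(m-2)$-sphere of radius $\sqrt{1-a^2}$, so
$$\chi^2\le(e-1)\,\mathbb P(\|z-z'\|<2r)\le(e-1)\Big(\frac{2r}{\sqrt{1-a^2}}\Big)^{m-2}.$$

In the reference experiment, $a$ has density $c_{m-1}(1-a^2)^{(m-3)/2}$. Integration gives
$$\mathbb E\,\chi^2\le(e-1)\pi\sqrt m\,(2r)^{m-2}\le6\sqrt m\,4^{2-m}n^{-2}.$$
By Lemma 4.5, the two experiments are within total variation distance $0.05$. Hence $\mathbb P(E)\ge\frac14$ in every episode of the true experiment.

Summing (8), the regret is at least $c\,m^{-3}n^{1-8/(m-2)}$. For $d\ge45$ we have $8/(m-2)\le24/(d-9)\le30/d$, which proves the theorem. ∎
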